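# An Enumeration Framework for Graphs without Dense Topological Minors Applied to Logically Definable Fixed-Cardinality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph of order $n$ and maximum degree $\Delta$ has only $O(\Delta)^k\cdot n$ connected $k$-vertex sets. Many algorithms for fixed-cardinality optimization rest on this bound, which a single vertex of high degree makes useless. We prove a replacement in which $\Delta$ gives way to any positive integer $D$ bounding the number of edges per vertex in the topological minors of the graph. Only subdivisions with paths of length at most $k$ matter.

We compute a list of $O(D^2)^k\cdot n$ vertex sets such that every $k$-vertex subgraph has a tree decomposition of adhesion $O(D)$ with all bags in the list. As a consequence, for every fixed property expressible in counting monadic second-order logic, a heaviest induced $k$-vertex subgraph with this property can be found in $2^{O(k)}\cdot\mathrm{poly}(n)$ time on every class that excludes a topological minor. For Densest $k$-Subgraph, the running time is $O(D^2)^k\cdot\mathrm{poly}(n)$. We also show that, for fixed $a$ and $b$, a graph without a subdivision of $K_{a,b}$ has only $2^{O(k)}\cdot n$ induced $a$-connected subgraphs of order $k$. The case $a=1$ is that of bounded degree.

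All algorithms are deterministic. They are based on an assignment of radii to the vertices that obeys the area inequality of a circle packing.

*Keywords:* subgraph enumeration, topological minors, fixed-parameter algorithms, monadic second-order logic, dense subgraphs

## 1. Introduction

Many tasks in network analysis ask for the best subgraph of a prescribed order. They are instances of the following problem.

> **Fixed-Cardinality Optimization**
> Input: A graph $G=(V,E)$ of order $n$, an integer $k$, and an oracle for a function $\phi\colon 2^V\to\mathbb{Q}$.
> Task: Among all $k$-element sets $S\subseteq V$, find one that maximizes $\phi(S)$.

If $\phi(S)$ counts the edges of $G[S]$, this is Densest $k$-Subgraph. The decision problem $\mu$-Clique asks whether some $k$ vertices span at least $\mu\binom k2$ edges.

Komusiewicz and Sorge [13] asked which kinds of sparseness make such problems tractable. For maximum degree $\Delta$, their framework lists all connected sets of at most $k$ vertices and combines them by color coding. It is efficient because of a bound of Bollobás [4]: each vertex lies in at most $(e(\Delta-1))^{k-1}$ connected $k$-vertex sets. They also handle the $h$-index $h$, by branching over the few vertices of high degree. For the degeneracy $d$, they prove W[1]-hardness, using graphs in which every edge is subdivided.

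Most of the standard sparse classes lie between these two outcomes. Already trees have unbounded $h$-index and can have $n^{k-1}/k^{O(k)}$ connected $k$-vertex sets. We show that enumeration nevertheless works whenever subdivisions of dense graphs are absent. To achieve this, we cut solutions along small separators, instead of only into connected components.

The *topological density* $\tau_k(G)$ is the maximum of $|E(H)|/|V(H)|$ over all graphs $H$ such that $G$ contains a subdivision of $H$ in which each edge is replaced by a path of length at most $k$. Without the length bound we write $\tau(G)$. Taking topological minors does not increase the $h$-index, so
$$d/2\le\tau_1\le\tau_k\le\tau\le h\le\Delta .$$
Graphs without a subdivision of $K_t$ have $\tau=O(t^2)$ [5, 12]. Throughout, $D$ is a positive integer with $D\ge\tau_k(G)$.

Our main application is the following problem. Here $\psi$ is a fixed formula of counting monadic second-order logic (CMSO) with one free variable for a set of edges.

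> **$\psi$-Subgraph**
> Input: A graph $G$ with rational vertex and edge weights $\omega$, and an integer $k$.
> Task: Find a set $S$ of $k$ vertices and a set $F\subseteq E(G[S])$ with $G[S]\models\psi(F)$ that maximize $\omega(S)+\omega(F)$.

The formula speaks about $G[S]$ only. Examples are the densest and the sparsest $k$-vertex subgraph, cuts with one side of size $k$, and lightest trees or cycles of order $k$. One may also demand that $G[S]$ is connected, has diameter at most a constant, is perfect, or is not 3-colorable.

*Related Work.* On classes of bounded expansion, low-treedepth colorings [18] give fixed-parameter algorithms for such problems, but no single-exponential dependence on $k$. Polynomial bounds on centered colorings are known for excluded minors [19] and excluded topological minors [8]. They lead to a factor of $k^{O(k)}$ for Densest $k$-Subgraph. This problem even has subexponential parameterized algorithms on planar graphs [2] and on graphs with an excluded minor [15], and we do not improve on them there.

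Grohe and Marx [11] decompose graphs with an excluded topological minor into parts that exclude a minor or have almost bounded degree. For a fixed excluded graph, a single-exponential algorithm might also be assembled from their theorem, although we know of no such result. That route would give neither a base of $O(D^2)$ nor a bound in terms of short subdivisions. We use no structure theorem.

Eppstein [9] proved that each fixed 3-connected graph occurs only $O(n)$ times in a planar graph, with analogous results for excluded complete bipartite minors. Liu [14] studies such counts in more general sparse classes. These works fix the pattern, whereas our concern is the dependence on $k$.

*Our Results.* Theorem 1 assigns radii to the vertices of any graph so that the vertices close to $v$ occupy only $O(D)$ times the "area" of $v$. From it we derive the list of bags (Theorem 2), the enumeration of $a$-connected subgraphs (Theorem 3), and the optimization algorithms (Theorems 4 and 5). Table 1 collects the bounds, and Section 5 gives unconditional limits on improving them. Our constants are large, so on graphs of small maximum degree the algorithms of [13] remain faster.

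Table 1: Overview of the results. Factors polynomial in $n$ are omitted from running times.

| task | earlier bound | this work |
|---|---|---|
| number of $a$-connected $k$-sets | $O(\Delta)^k n$ for $a=1$ [4] | $b^{O(ak)}n$ if $K_{a,b}$ is not a topological minor, $b\ge\max\{a,2\}$ |
| Densest $k$-Subgraph | $O(\Delta)^k$ [13]; $k^{O(k)}$ for fixed $\tau$ via [8] | $O(D^2)^k$ |
| $\mu$-Clique | $h^{O(h/\mu)}$ [13] | $(2D)^{O(D/\mu)}$ |
| $\psi$-Subgraph | $f(k)$ via [18] | $2^{O(k)}$ for fixed $\psi$ and $D$ |

Several ingredients have precedents. Nederlof, Pilipczuk, and Węgrzycki [17] use the radii of circle packings to bound coloring numbers of planar graphs. Biswal, Lee, and Rao [3] replace such packings by vertex weights obtained from flows with quadratic congestion cost. Bounding families of short disjoint paths by the topological density is standard [10]. Our dynamic programs use color coding [1] and random separation [6].

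## 2. Preliminaries

Graphs are finite and simple, and logarithms have base two. For a function $f$ on vertices or edges, $f(X)$ denotes $\sum_{x\in X}f(x)$. We write $O(x)^k$ for $(Cx)^k$ with an absolute constant $C$. The *adhesion* of a tree decomposition is the largest size of the intersection of two adjacent bags.

A graph is *$a$-connected* if it has more than $a$ vertices and stays connected when fewer than $a$ vertices are deleted. An *$a$-fan* consists of $a$ paths of positive length that start in a common vertex and are otherwise disjoint. The last vertices of the paths are its *ends*, and all other vertices form its *body*. By Menger's theorem, if a graph is $a$-connected, $|U|\ge a$, and $x\notin U$, then some $a$-fan starting in $x$ meets $U$ exactly in its ends.

We need two families that can be constructed in $2^{O(p)}\cdot\mathrm{poly}(n)$ time [1, 16]. A *$p$-perfect* family of colorings $V\to\{1,\dots,p\}$ contains, for each $p$-element set, a coloring that is injective on it. A *$p$-universal* family of subsets of $V$ contains, for all disjoint $X,Y$ with $|X|+|Y|\le p$, a set that includes $X$ and avoids $Y$.

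CMSO formulas may quantify over vertices, edges, and sets of either, and may test cardinalities modulo constants. Fix $\psi$ and a bound on the number of *terminals*, which are ordered distinguished vertices. The *type* of a graph with terminals and a marked edge set records which sentences it satisfies, among those with the quantifier rank and moduli of $\psi$. We use the following standard facts [7].

- There are only constantly many types.
- If a graph is glued along its terminals to an otherwise disjoint graph, then replacing it by a graph of the same type does not change the type of the result.

The type of a graph with $N$ vertices and edges can be computed in $2^{O(N)}$ time by trying all values of the quantified variables.

## 3. An Enumeration Framework for Graphs of Bounded Topological Density

We first compute the radii (Section 3.1) and use them to count trees (Section 3.2). We then show that every solution decomposes into vertex sets of such trees (Section 3.3), and that sufficiently connected solutions need not be decomposed at all (Section 3.4). Put
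$$c:=128D\qquad\text{and}\qquad\varepsilon:=\frac1{28\sqrt D}.$$

### 3.1. Assigning Radii to Vertices

Each vertex $v$ will receive a *level* $\ell(v)\in\{0,1,2,\dots\}$ and the *radius* $r(v):=2^{\ell(v)}$. By $V_{<i}$ and $V_{\ge i}$ we denote the sets of vertices of level less than $i$ and at least $i$.

**Definition 1.** Distinct vertices $u$ and $v$ are *close* if they are joined by a path of length at most $k$ whose inner vertices have total radius at most $\varepsilon\cdot\min\{r(u),r(v)\}$. The graph on $V$ whose edges are the close pairs is denoted by $\Gamma$.

Adjacent vertices are close, so $G$ is a subgraph of $\Gamma$.

**Theorem 1.** *If $\tau_k(G)\le D$, then in time polynomial in $n$ and $D$ one can compute levels such that every vertex $v$ satisfies*
$$\sum_{u\text{ close to }v}\min\{r(u),r(v)\}^2\le c\cdot r(v)^2. \tag{1}$$

For the radii of a circle packing, such an inequality follows by comparing areas. In general graphs, we obtain it by raising weights until it holds.

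Each vertex has an integer weight $w(v)$, initially 1, and its level is $\ell(v):=\lfloor\log w(v)\rfloor$. Let $Q$ be the least power of two with $Q^2\ge48D$. Then $Q^2<192D$, and hence $\varepsilon\le1/(2Q)$. Put $\theta_i:=2^i/Q$ and $m_i:=\lceil\theta_i\rceil$.

For each level $i$ we keep a list of *recorded* paths, with repetitions allowed, and a set $E_i$ of vertex pairs. Both are initially empty. The *load* of $v$ is $\sum_i4^i\deg_{E_i}(v)$. We apply the following rules as long as possible.

*Rule 1.* Let $u\ne v$, let $i=\min\{\ell(u),\ell(v)\}$, and suppose that $\{u,v\}\notin E_i$. If some $u$–$v$ path of length at most $k$ has inner vertices of total weight less than $\theta_i$, then record it on level $i$ and add 1 to the weight of each inner vertex. If this is the $m_i$th $u$–$v$ path recorded on level $i$, add $\{u,v\}$ to $E_i$.

*Rule 2.* If the load of $v$ exceeds $c\cdot4^{\ell(v)}$, set $w(v):=2^{\ell(v)+1}$.

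We analyze the rules with the potential $\Phi:=\sum_vw(v)^2$. Summing a geometric series for each vertex gives
$$\sum_i4^i|V_{\ge i}|\le\tfrac43\Phi. \tag{2}$$
The next two lemmas hold at every moment of the process. They remain valid if further weight increases are made between rule applications, which we use in Section 3.4.

**Lemma 1.** *At most $3Dm_i|V_{\ge i}|$ paths have been recorded on level $i$. In particular, $|E_i|\le3D|V_{\ge i}|$.*

*Proof.* Consider the paths of level $i$ in the order of recording. Their ends lie in $V_{\ge i}$, since levels never decrease.

Each path raises the weights of its inner vertices. A new path has inner weight less than $\theta_i$, so fewer than $m_i$ earlier paths share an inner vertex with it. Also, fewer than $m_i$ earlier paths have the same pair of ends. Hence we can greedily partition the paths into $2m_i$ classes such that the paths of one class have distinct pairs of ends and no common inner vertices.

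A vertex is an inner vertex of at most $m_i$ of the paths. Discard the at most $m_i|V_{\ge i}|$ paths that have an inner vertex in $V_{\ge i}$. What remains of a class is a subdivision of a simple graph on $V_{\ge i}$, with paths of length at most $k$. It therefore has at most $D|V_{\ge i}|$ paths, and the total is at most $(2D+1)m_i|V_{\ge i}|$. Finally, each pair in $E_i$ accounts for $m_i$ paths. □

**Lemma 2.** *The total increase of $\Phi$ caused by Rules 1 and 2 is at most half of the current value of $\Phi$.*

*Proof.* An application of Rule 1 on level $i$ increases $\Phi$ by $\sum_x(2w(x)+1)\le3\theta_i$, where $x$ ranges over the inner vertices. If $\theta_i\le1$, there are no inner vertices and the increase is zero. Otherwise $m_i=\theta_i$. By Lemma 1 and (2), Rule 1 contributes at most
$$\sum_i9D\theta_i^2|V_{\ge i}|\le\frac{12D}{Q^2}\Phi\le\frac\Phi4 .$$

An application of Rule 2 to a vertex of level $i$ increases $\Phi$ by at most $3\cdot4^i$, and it happens at most once per vertex and level. Suppose that the last application to $v$ was on level $j$. Then all applications to $v$ together contribute at most $4\cdot4^j$, which is at most $4/c$ times the current load of $v$. By Lemma 1 and (2), the loads sum to $2\sum_i4^i|E_i|\le8D\Phi$. Thus Rule 2 contributes at most $32D\Phi/c=\Phi/4$. □

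*Proof of Theorem 1.* By Lemma 2, we always have $\Phi\le n+\Phi/2$, that is, $\Phi\le2n$. Hence Rule 2 is applied at most $n$ times. By Lemma 1, (2), and $m_i\le4^i$, Rule 1 is applied at most $8Dn$ times. A path for Rule 1 can be found by $k$ rounds of the Bellman–Ford algorithm from each vertex. So the process stops after polynomial time.

Let $u$ and $v$ be close for the final radii, and let $i=\min\{\ell(u),\ell(v)\}$. Since $w(x)<2r(x)$ for all $x$, the witnessing path has inner weight less than $2\varepsilon2^i\le\theta_i$. Rule 1 does not apply, so $\{u,v\}\in E_i$. This pair contributes $4^i=\min\{r(u),r(v)\}^2$ to the load of $v$. Rule 2 does not apply either, which gives (1). □

The value of $D$ need not be known. We may try $D=1,2,\dots$ and abandon each run that exceeds the above numbers of steps, since every completed run satisfies (1).

By (1), a vertex is close to at most $c$ vertices of equal or larger radius. Thus $\Gamma$ is $c$-degenerate, and its cliques have at most $c+1$ vertices.

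### 3.2. Enumerating Trees of Small Descent

In $\Gamma$, a step that does not go to a lower level can be taken in at most $c$ ways. A step that goes down by $g$ levels can be taken in at most $c\cdot4^g$ ways. Accordingly, we define the *descent* of a rooted tree in $\Gamma$ as the sum of $\max\{0,\ell(v)-\ell(u)\}$ over all pairs of a parent $v$ and a child $u$.

For $0<\beta\le1$, let $\mathcal L(\beta)$ be the family of vertex sets of those rooted trees in $\Gamma$ that have at most $k$ vertices and descent at most $k\log(4/\beta)$.

**Lemma 3.** *If (1) holds, then $|\mathcal L(\beta)|\le(64c/\beta^2)^k\cdot n$. The family can be computed in $(64c/\beta^2)^k\cdot\mathrm{poly}(n)$ time.*

*Proof.* Fix one of the at most $4^{j-1}$ ordered rooted trees with $j\le k$ nodes. Give each homomorphism from this tree to $\Gamma$ the mass $4^{-g}$, where $g$ is its descent. The mass is the product of $\min\{1,r(u)/r(v)\}^2$ over all parent–child pairs $(v,u)$. Applying (1) leaf by leaf shows that the total mass is at most $c^{j-1}n$. Hence at most $c^{j-1}(16/\beta^2)^kn$ homomorphisms have descent at most $k\log(4/\beta)$. Summing over all trees proves the bound.

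To list the homomorphisms, assign the nodes in preorder and backtrack when the descent becomes too large. The same estimate bounds the number of partial assignments of each length. □

The next lemma relates descent to connected components.

**Lemma 4.** *(i) If $\Gamma[B]$ is connected and $v\in B$, then $\Gamma[B]$ has a spanning tree rooted at $v$ whose descent is the number of pairs $(j,C)$ such that $C$ is a component of $\Gamma[B\cap V_{<j}]$ not containing $v$.*

*(ii) If $|S|\le k$, then there are at most $k\log(4/\beta)$ pairs $(j,C)$ such that $C$ is a component of $G[S\cap V_{<j}]$ with $r(C)>\beta2^j$.*

*Proof.* (i): For $j=1,2,\dots$, extend a spanning forest of $\Gamma[B\cap V_{<j}]$ to one of $\Gamma[B\cap V_{<j+1}]$. In the resulting tree, each component of each $\Gamma[B\cap V_{<j}]$ induces a subtree. The descent is the sum over $j$ of the number of edges with child in $V_{<j}$ and parent in $V_{\ge j}$. Exactly one such edge enters each component that avoids the root, and none enters a component that contains it.

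(ii): Each such pair satisfies $\sum_{v\in C}\min\{1,r(v)/(\beta2^j)\}\ge1$. A vertex $v$ occurs in these sums at most once for each $j>\ell(v)$. It therefore contributes at most $\sum_{g\ge1}\min\{1,2^{-g}/\beta\}\le\log(1/\beta)+2$ in total. □

### 3.3. Decomposing Arbitrary Solutions

**Theorem 2.** *Let $\tau_k(G)\le D$. In $O(D^2)^k\cdot\mathrm{poly}(n)$ time, one can compute a list $\mathcal L$ of $O(D^2)^k\cdot n$ vertex sets with the following property. For every $S\subseteq V$ with $|S|\le k$, the graph $G[S]$ has a tree decomposition of adhesion at most $128D+1$ whose bags all belong to $\mathcal L$.*

We take $\mathcal L:=\mathcal L(\varepsilon)\cup\{\emptyset\}$. Fix a set $S$ of at most $k$ vertices.

A *cluster* is the vertex set of a component of $G[S\cap V_{<j}]$, for some $j$. Two clusters are either nested, or disjoint and nonadjacent. The *boundary* $\partial C$ of a cluster $C$ consists of its neighbors in $S\setminus C$. Each boundary vertex has a higher level than every vertex of $C$.

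A cluster $C$ is *light* if $r(C)\le\varepsilon r(v)$ for all $v\in\partial C$. In particular, the components of $G[S]$ are light. The *children* of a light cluster $C$ are the maximal light clusters properly contained in it. The *core* $K(C)$ is what remains of $C$ when the children are removed. It is nonempty because it contains the vertices of highest level in $C$. The *bag* of $C$ is $B(C):=K(C)\cup\partial C$.

**Lemma 5.** *Let $C$ be a light cluster.*

*(i) The boundary $\partial C$ is a clique of $\Gamma$, and $\partial C'\subseteq B(C)$ for every child $C'$.*

*(ii) If $u\in K(C)$ has a neighbor $v$ in $G[S]$ with $r(v)\ge r(u)$, then $v\in B(C)$.*

*(iii) The bag $B(C)$ belongs to $\mathcal L(\varepsilon)$.*

*Proof.* Write $K=K(C)$ and $B=B(C)$.

(i): Any two boundary vertices are joined by a path through $C$. This path has at most $k$ vertices, and it witnesses closeness because $C$ is light. The second claim holds because distinct children are nonadjacent.

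(ii): We have $v\in C\cup\partial C$. If $v$ were in a child $C'$, then $u\in\partial C'$, and so $r(u)>r(v)$.

(iii): Consider a path in $G[C]$ between two vertices of $K$. Each maximal subpath outside $K$ lies in one child, so by (i) it can be skipped along an edge of $\Gamma$. This has two consequences. First, $\Gamma[K]$ is connected. Second, for every $j$, the number of components of $\Gamma[K\cap V_{<j}]$ is at most the number of components of $G[C\cap V_{<j}]$ that meet $K$.

Each $v\in\partial C$ has a $\Gamma$-neighbor in $K$. Indeed, either $v$ has a $G$-neighbor in $K$, or $v\in\partial C'$ for a child $C'$. In the latter case, the clique $\partial C'$ meets $K$ because $G[C]$ is connected.

Now apply Lemma 4(i) to $B$ with a root in $K$. If $j$ exceeds the highest level in $C$, then $\Gamma[B\cap V_{<j}]$ is connected and contains the root, so it contributes nothing. For every other $j$, we have $B\cap V_{<j}=K\cap V_{<j}$. A component of $G[C\cap V_{<j}]$ that meets $K$ is then a cluster that is properly contained in $C$ and lies in no child. Hence it is not light. Its boundary lies in $V_{\ge j}$, so its total radius exceeds $\varepsilon2^j$. By Lemma 4(ii), the descent is at most $k\log(4/\varepsilon)$. □

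*Proof of Theorem 2.* Theorem 1 and Lemma 3 give the size of $\mathcal L$ and the running time. Arrange the light clusters in a forest by inclusion, give each its bag, and add a common root with an empty bag.

Every vertex of $S$ lies in exactly one core. Whenever it lies in the boundary part of a bag, it also lies in the parent's bag, by Lemma 5(i). So the bags containing it form a subtree. Every edge is covered, by Lemma 5(ii). The bag of $C$ meets its parent's bag in $\partial C$, which has at most $c+1$ vertices. All bags are in $\mathcal L$ by Lemma 5(iii). □

### 3.4. Enumerating $a$-Connected Subgraphs

A graph has maximum degree less than $b$ exactly if it contains no subdivision of $K_{1,b}$. Up to the value of the base, the bound of Bollobás is therefore the case $a=1$ of the following theorem.

**Theorem 3.** *Let $a\ge1$ and $b\ge\max\{a,2\}$, and let $G$ contain no subdivision of $K_{a,b}$. Then at most $b^{O(ak)}\cdot n$ sets of $k$ vertices induce an $a$-connected subgraph. They can be listed in $b^{O(ak)}\cdot\mathrm{poly}(n)$ time.*

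*Proof.* The graph contains no subdivision of $K_{2b}$, so $\tau(G)\le D$ for some $D=O(b^2)$ [5, 12]. Run the process of Section 3.1 without a bound on the path length. Put $\gamma:=(16bc^a)^{-1/2}$, which is at most $1/Q$, and add the following rule.

*Rule 3.* Suppose that Rules 1 and 2 do not apply. If there is an $a$-fan whose ends have minimum level $i$ and whose body has weight less than $\gamma2^i$, add 1 to the weight of each vertex of the body.

Such a fan can be found by one minimum-cost flow computation for each start vertex and each $i$.

We first bound the number of sets of ends used on level $i$. Let $v$ be an end of level $i$. The fan joins $v$ to each other end $u$ by a path of inner weight less than $\theta_i$. Since Rule 1 does not apply, $\{u,v\}\in E_i$. Since Rule 2 does not apply, $v$ has at most $c$ neighbors in $E_i$. So the other ends are among the first $c$ neighbors that $v$ ever receives in $E_i$. Thus at most $c^{a-1}|V_{\ge i}|$ sets of ends occur.

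Next, fix $i$ and a set of ends. A new body of weight $x<\gamma2^i$ intersects at most $x-1$ earlier bodies. Hence the fans can be partitioned into fewer than $\gamma2^i$ classes, each with pairwise disjoint bodies. A class has fewer than $b$ members, since $b$ of them would form a subdivision of $K_{a,b}$.

Each application increases $\Phi$ by at most $3\gamma2^i$. By (2), Rule 3 contributes at most
$$\sum_i3b\gamma^2c^{a-1}4^i|V_{\ge i}|\le\Phi/4 .$$
Together with Lemma 2 this gives $\Phi\le4n$, so the process stops after polynomially many steps. At the end, (1) holds. Moreover, every $a$-fan with all ends in $V_{\ge j}$ has a body of total radius more than $(\gamma/2)2^j$.

Let $G[S]$ be $a$-connected with $|S|=k$. Apply Lemma 4(i) to $S$, with a root of lowest level. Since $G$ is a subgraph of $\Gamma$, it suffices to count the components of $G[S\cap V_{<j}]$ that avoid the root.

- If $|S\cap V_{\ge j}|<a$, then $G[S\cap V_{<j}]$ is empty, or it is connected and contains the root.
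- If $|S\cap V_{\ge j}|\ge a$, then every component contains the body of an $a$-fan with ends in $V_{\ge j}$. Its total radius thus exceeds $(\gamma/2)2^j$.

By Lemma 4(ii), $S\in\mathcal L(\gamma/2)$. By Lemma 3, this family has $O(bc^{a+1})^k\cdot n=b^{O(ak)}\cdot n$ members. We list them and test each for $a$-connectivity. □

On these graphs, we can thus maximize an *arbitrary* objective function over the $a$-connected $k$-vertex sets with $b^{O(ak)}\cdot n$ evaluations. Among classes closed under topological minors, no further class has a bound of the form $2^{O(k)}\cdot n$. Indeed, such a class contains every $K_{a,n-a}$, which has $\binom{n-a}{k-a}$ induced $a$-connected subgraphs of order $k\ge2a$.

## 4. Application to Fixed-Cardinality Optimization

We now assemble solutions from the members of $\mathcal L$. Different parts of a solution may overlap or be adjacent in $G$, and the algorithms must account for this.

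### 4.1. Dense Subgraphs and Separator-Linear Functions

The following condition is a stricter relative of the component linearity of [13], which concerns disjoint sets only.

**Definition 2.** A function $\phi\colon2^V\to\mathbb Q$ is *separator-linear* if all $X,Y\subseteq V$ satisfy
$$\phi(X\cup Y)+\phi(X\cap Y)\ge\phi(X)+\phi(Y),$$
with equality whenever no edge joins $X\setminus Y$ to $Y\setminus X$.

One example is the total weight of $G[S]$, for arbitrary vertex weights and nonnegative edge weights. Another is the number of cliques of a given order in $G[S]$.

**Theorem 4.** *If $\tau_k(G)\le D$ and $\phi$ is separator-linear, then Fixed-Cardinality Optimization can be solved deterministically with $O(D^2)^k\cdot\mathrm{poly}(n)$ steps and evaluations of $\phi$.*

*Proof.* Try every coloring $\chi$ from a $k$-perfect family. A set is *colorful* if $\chi$ is injective on it. We fill tables $\mathcal T(B,I)$ for $B\in\mathcal L$, and $\mathcal P(A,I)$ for subsets $A$ of members of $\mathcal L$. In both, $I$ is a set of colors that do not occur in the first argument. Intuitively, $\mathcal P$ attaches one cluster to a boundary $A$, and $\mathcal T$ attaches several clusters to a bag $B$. Set $\mathcal T(B,\emptyset):=0$ and, for $I\ne\emptyset$,
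$$\mathcal P(A,I):=\max_B\ \bigl(\phi(B)-\phi(A)+\mathcal T(B,I\setminus\chi(B))\bigr), \tag{3}$$
$$\mathcal T(B,I):=\max_{A\subseteq B,\ \emptyset\ne J\subseteq I}\bigl(\mathcal P(A,J)+\mathcal T(B,I\setminus J)\bigr). \tag{4}$$
In (3), $B$ ranges over the members of $\mathcal L$ with $A\subsetneq B$ such that $B\setminus A$ is colorful with colors in $I$. An empty maximum is $-\infty$. There are at most $2^k|\mathcal L|$ pairs $A\subseteq B$, so the tables can be filled in order of increasing $|I|$ in $2^{O(k)}|\mathcal L|\cdot\mathrm{poly}(n)$ steps.

We show that the optimum equals the largest value of $\phi(\emptyset)+\mathcal T(\emptyset,\{1,\dots,k\})$ over all colorings.

"$\ge$": We claim that every finite entry with arguments $(X,I)$ is at most $\phi(X\cup C)-\phi(X)$ for some colorful set $C$ with color set $I$. We use induction. For (3), add $B\setminus A$ to the set obtained for the entry of $\mathcal T$. For (4), let $C_1$ and $C_2$ be the sets for the two summands. By their colors, $B$, $C_1$, and $C_2$ are pairwise disjoint. Definition 2, applied to $B\cup C_2$ and $A\cup C_1$, gives
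$$\phi(B\cup C_1\cup C_2)-\phi(B\cup C_2)\ge\phi(A\cup C_1)-\phi(A).$$
So $C_1\cup C_2$ is as claimed. This argument also constructs a solution.

"$\le$": Let $S$ be optimal and colorful, and let $C$ be a light cluster of $S$. Add the children $C'$ of $C$ to $B(C)$ one at a time. The equality case of Definition 2 yields
$$\phi(C\cup\partial C)=\phi(B(C))+\sum_{C'}\bigl(\phi(C'\cup\partial C')-\phi(\partial C')\bigr).$$
By Lemma 5 and induction, $\mathcal P(\partial C,\chi(C))\ge\phi(C\cup\partial C)-\phi(\partial C)$. Combining the components of $G[S]$ by (4) completes the proof. □

**Corollary 1.** *Let $\tau_k(G)\le D$ and $0<\mu\le1$. Then Densest $k$-Subgraph can be solved in $O(D^2)^k\cdot\mathrm{poly}(n)$ time, and $\mu$-Clique in $(2D)^{O(D/\mu)}\cdot\mathrm{poly}(n)$ time.*

*Proof.* The first claim is a special case of Theorem 4. For the second, $k$ vertices span at most $Dk$ edges, so the answer is no unless $k\le2D/\mu+1$. □

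### 4.2. Logically Definable Problems

For $\psi$-Subgraph, an unnoticed edge between two parts can invalidate a solution. We exclude such edges by random separation. The small adhesion then allows us to summarize each part by its type.

**Theorem 5.** *For every fixed CMSO formula $\psi$ and every fixed $D$, $\psi$-Subgraph can be solved deterministically on instances with $\tau_k(G)\le D$ in time $2^{O(k)}$ times a polynomial in the input size. In particular, this holds on every class that excludes a topological minor. The degree of the polynomial does not depend on $\psi$ or $D$.*

*Proof.* Orient each edge of $G$ towards an end of largest radius. By (1), all out-degrees are at most $c$. Try every coloring $\chi$ from a $k$-perfect family and every set $Z$ from a $(c+1)k$-universal family. For an optimal solution $(S,F)$, some choice is *good*: the set $S$ is colorful, $S\subseteq Z$, and all out-neighbors of $S$ in $Z$ belong to $S$.

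We evaluate (3) and (4) with partial solutions in place of numbers, under two restrictions:

- The set $A$ must be a clique of $\Gamma$, possibly empty.
- In (3), the set $K:=B\setminus A$ must lie in $Z$, and all out-neighbors of $K$ in $Z$ must lie in $B$.

*Partial solutions.* A partial solution for $\mathcal P(A,I)$ is a pair $(C,F')$ of weight $\omega(C)+\omega(F')$. Here $C\subseteq Z$ is colorful with color set $I$, and all out-neighbors of $C$ in $Z$ lie in $A\cup C$. Let $H(A,C)$ be the graph on $A\cup C$ consisting of the edges with tail in $C$ and head in $Z$. The set $F'$ is a set of edges of this graph. The *signature* of the partial solution is the type of $(H(A,C),F')$, with terminals $A$ listed according to a fixed order of $V$.

A partial solution for $\mathcal T(B,I)$ consists of one such pair $(C_A,F_A)$ for each clique $A$ of $\Gamma[B]$. The color sets of the $C_A$, which may be empty, partition $I$. Its weight is the sum of their weights, and its signature is the vector of their types.

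In (4), we merge the partial solution for $\mathcal P(A,J)$ into the pair indexed by $A$. In (3), we unite all pairs, add $K$, and try all of the at most $2^{ck}$ ways to mark edges from $K$ to $Z$. Both steps produce partial solutions, by the restrictions above. We compute the signature of each result directly, in $2^{O(k)}$ time. For each entry and each signature, we keep one heaviest result.

*Correctness.* In (4), two graphs are glued along $A$. In (3), the graphs $H(A',C_{A'})$ are glued along the cliques $A'$ to a graph on $B$. The glued graphs share no other vertices, because their colors differ. They share no edges, because each edge belongs to the part that introduces its tail. Hence the signature of the result depends only on the signatures of the inputs and on the choices made in the step. Weights are additive. By induction, for every partial solution that the steps can generate, the table holds one with the same signature and at least the same weight.

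A partial solution for $\mathcal T(\emptyset,\{1,\dots,k\})$ is a single pair $(C,F')$ with $|C|=k$ and $H(\emptyset,C)=G[C]$. Its signature tells us whether $G[C]\models\psi(F')$. We return a heaviest pair for which this holds, and report infeasibility if there is none.

For a good choice of $\chi$ and $Z$, the optimal pair $(S,F)$ can be generated along the light clusters of $S$. Their boundaries are cliques by Lemma 5(i), their cores satisfy the second restriction by Lemma 5(ii), and their bags are in $\mathcal L$ by Lemma 5(iii). Thus the returned pair is optimal.

*Running time.* Cliques of $\Gamma$ have at most $c+1$ vertices, so the number of types is constant. Since $\Gamma$ is $c$-degenerate, $\Gamma[B]$ has at most $2^ck+1$ cliques. Each entry therefore has $2^{O(k)}$ signatures. The tables require $2^{O(k)}|\mathcal L|\cdot\mathrm{poly}(n)$ operations for each of the $2^{O(k)}\cdot\mathrm{poly}(n)$ choices of $\chi$ and $Z$. □

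On classes that exclude a topological minor, all these problems can thus be solved in polynomial time for $k=O(\log n)$.

## 5. Lower Bounds

The bounds in this section need no complexity assumption. Say that a list *covers* $G$ if every induced subgraph of order at most $k$ has a tree decomposition with all bags in the list. We first show that in Theorem 2 the adhesion must be linear in $D$, the base must grow polynomially in $D$, and subdivisions with paths of length linear in $k$ must be taken into account.

**Proposition 1.** *(i) The graph $K_{D,n-D}$ has $\tau\le D$. For $k\ge2D$, every list covering it with adhesion less than $D$ has at least $\binom{n-D}{k-D}$ members.*

*(ii) For every $D$ and every even $k\ge4$, some graph of order $Dk$ and maximum degree $3D$ is covered only by lists of size $D^{\Omega(k)}$, whatever the adhesion.*

*(iii) For every fixed $s\ge1$ and $k=3s+3$, there are arbitrarily large graphs with $\tau_s\le2$ that are covered only by lists of size $\Omega(n^{3/2})$.*

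*Proof.* (i): The $h$-index is at most $D$. Each copy of $K_{D,k-D}$ is $D$-connected, so its whole vertex set must be a bag.

(ii): Take a cubic graph of order $k$ and treewidth at least $\alpha k$, for an absolute constant $\alpha>0$. Expanders have this property. Replace each vertex by $D$ twins. Each of the $D^k$ ways to select one twin per vertex needs a bag with at least $\alpha k$ vertices. One such bag is contained in at most $D^{(1-\alpha)k}$ selections.

(iii): Replace each edge of $K_t$ by a path of length $s+1$, so that $n=O(t^2)$. Every path of length between 1 and $s$ has an end of degree two, which gives $\tau_s\le2$. Each triangle of $K_t$ becomes a cycle of order $k$. Split this cycle into three paths, each containing one original vertex. The paths are pairwise adjacent, so some bag meets all three. This bag determines the triangle, and hence $\binom t3$ bags are needed. □

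Finally, the logical restriction in Theorem 5 cannot simply be dropped, even for connected solutions.

**Proposition 2.** *For every integer $p\ge1$, there are a graph of $h$-index at most 4 and an integer $k$ with the following property. Every deterministic algorithm that maximizes an oracle $\phi$ over the connected $k$-vertex sets needs more than $(2^kn)^p$ evaluations in the worst case. This holds even if $\phi(S)$ depends only on the isomorphism type of $G[S]$.*

*Proof.* For even $g$, there are $N=g^{\Omega(g)}$ nonisomorphic connected cubic graphs of order $g$. Take their disjoint union, add a vertex adjacent to all others, and put $k:=(p+1)g+1$. The connected $k$-vertex sets realize at least $\binom N{p+1}$ isomorphism types. If $\phi$ is the indicator function of an unknown one of them, then all but one must be queried in the worst case. On the other hand, $(2^kn)^p=N^{p+o(1)}$ as $g$ grows. □

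## 6. Outlook

Several questions remain. Can the base $O(D^2)$ in Theorem 2 be lowered to $O(D)$, as in the case of bounded degree? Can the radii be computed in linear time? It would also be useful to count solutions within the same time bounds, which our use of color coding does not allow. Another natural extension of Theorem 5 is to let first-order quantifiers range over the whole input graph, so that domination constraints are covered. Finally, Lemma 3 needs only inequality (1), which can be checked for any proposed radii and any value of $c$. It would be interesting to measure how small this value can be made in real networks.
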